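# Finite-Sample Minimax M-estimation under Adversarial Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimax risk of estimating a univariate mean when an adversary replaces $k=\eta n$ of $n$ samples and only a bound on the $(1+\varepsilon)^{th}$ central moment is known. Bhatt, Fang, Li and Samorodnitsky (2022) found the minimax error up to constant factors, for $\eta$ below a threshold that vanishes as $\varepsilon\downarrow0$. We show that the risk is governed by an explicit binomial tail, for every $\varepsilon\in(0,1]$ and $0<\eta<1/2$, once $n\ge 22\log(2/\delta)/(\varepsilon^2\eta(1-2\eta))$. In this range a trimmed Catoni-type estimator has a failure probability within a factor of $4$ of that of the best estimator. Its one-sided risk is exactly minimax among deterministic, permutation-invariant, monotone estimators. For the remaining confidence levels we find the optimal error exponent and the order of the polynomial prefactor, which changes from $n^{-1/2}$ to $n^{-1}$ at an explicit radius.

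## 1. Introduction

Many learning procedures rest on estimates of a univariate mean, computed from data that may be both heavy-tailed and tampered with. The quality of an estimator $\widehat\mu$ is then measured by the smallest $\varrho$ for which

$$\mathbb P\{|\widehat\mu-\mu|\ge\varrho\}\le\delta$$

holds for every admissible distribution and every adversary. The order of the best $\varrho$ is well understood. This paper concerns its value at a given sample size, confidence level and corruption rate. We first review the finite and infinite variance cases.

### 1.1. Finite Variance, $\varepsilon=1$

If the variance is at most $\upsilon$ and a fraction $\eta$ of the data is corrupted, the minimax error has order $\sqrt{\upsilon\eta}+\sqrt{\upsilon\log(2/\delta)/n}$ for $\eta$ bounded away from $1/2$. This rate has been attained in two main ways.

(i) Using *trimming*: Lugosi and Mendelson (2021) and Oliveira et al. (2025) analyze estimators that clip or discard the extreme order statistics.

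(ii) Using *M-estimation*: Bhatt et al. (2022, Theorem 3.1) use the estimator of Catoni (2012) with a bounded influence function. They obtain explicit constants for $\eta<1/(4\log2)\approx0.36$. Lee et al. (2025) show that the estimator of Lee and Valiant (2022) is also robust.

Optimal constants are known in limiting cases. Without corruption the sub-Gaussian constant is $\sqrt2$ (Catoni, 2012). With infinitely many samples and small $\eta$ the optimal error is asymptotic to $\sqrt{2\upsilon\eta}$; see Gupta et al. (2024). These results do not identify the risk for a finite corrupted sample.

### 1.2. Infinite Variance, $\varepsilon<1$

Under a $(1+\varepsilon)^{th}$ moment bound, the powers $1/2$ of $\eta$ and $\log(2/\delta)/n$ become $\varepsilon/(1+\varepsilon)$ (Devroye et al., 2016; Bhatt et al., 2022, Theorems 4.1 and 4.4). The guarantee of Bhatt et al. requires $\eta$ to lie below a threshold that tends to zero with $\varepsilon$.

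For uncorrupted samples, van Parys and Zwart (2026) recently found the optimal exponential rate of the failure probability at a fixed error margin, and the sharp high-confidence constant. They obtain their M-estimator from a convex program in two multipliers. This is the closest earlier work on exact optimality over moment classes.

### 1.3. Main Results

Our estimator discards the $k=\eta n$ smallest and the $k$ largest observations, and solves a Catoni-type equation on the rest. Errors are measured in units of $\upsilon^{1/(1+\varepsilon)}$ and parametrized by

$$\rho(a)=\big[(1-a)+a^{-\varepsilon}(1-a)^{1+\varepsilon}\big]^{-1/(1+\varepsilon)},\qquad 0<a<1,\tag{1}$$

which increases from $0$ to $\infty$.

1. **A binomial formula for the risk.** Under an explicit condition, the probability of overshooting (or undershooting) the mean by $\rho(a)$ is at most $\mathbb P\{\mathrm{Bin}(n,a)\le2k\}$ (Theorem 4.1). No deterministic, permutation-invariant, monotone estimator does better. No estimator of any kind improves the two-sided failure probability by more than a factor of $4$.

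2. **The minimax radius up to an exponentially small error.** For fixed $\delta$ and $\eta\neq1/4$, the two-sided minimax radius over deterministic permutation-invariant estimators is $\rho$ evaluated at a Beta quantile, up to $O(e^{-cn})$ (Corollary 4.4).

3. **All confidence levels.** For every $\eta<1/2$ and every radius above the asymptotic bias, we give the optimal error exponent, with non-asymptotic upper and lower bounds (Theorems 4.2 and 4.3). For a fixed radius and fixed $\eta>0$, we find the minimax failure probability up to a constant factor (Theorem 4.5).

### 1.4. Other Related Work

The one-sided criterion comes from Huber (1968), who solved a finite-sample minimax problem for neighborhoods of a known location family. Error exponents under strong contamination were studied for simple hypotheses by Managoli et al. (2025). Our program (12) adds a corruption term to that of van Parys and Zwart (2026), and its case $\eta=0$ is their result. Conditioning on an order statistic, used for Theorem 4.5, is a standard device for trimmed means (Oliveira et al., 2025).

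Theorem 4.1 cannot come from a Chernoff bound, which loses an unbounded factor against a binomial tail. We derive it from a sharp inequality for trimmed products (Lemma A.3). Its proof uses the solution of Gaffke's (2005) conjecture by Vlassis and Thomas (2026). It also compares weighted sums of exponential variables by locating a mode, a method that goes back to Bock et al. (1987).

## 2. Contamination Model

Let $\varepsilon\in(0,1]$ and $p=1+\varepsilon$. Let $X_1,\dots,X_n$ be i.i.d. with mean $\mu$ and $\mathbb E|X_1-\mu|^p\le\upsilon$. An adversary, who sees the sample and may randomize, returns $\tilde X_1,\dots,\tilde X_n$ with $\tilde X_i\ne X_i$ for at most $\eta n$ indices. The parameters $\varepsilon,\upsilon,\eta$ are known. Rounding $\eta$ down, we assume that $k=\eta n$ is an integer with $0\le k<n/2$. We write

$$m=n-2k,\qquad t=2\eta.$$

The *minimax failure probability* is

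$$\delta_n^*(r)=\inf_{\widehat\mu}\sup\ \mathbb P\{|\widehat\mu-\mu|\ge r\upsilon^{1/p}\}.$$

The infimum is over all estimators, possibly randomized, and the supremum is over all distributions and adversaries as above. The *minimax radius* at level $\delta$ is the infimum of those $r$ at which some estimator has worst-case failure probability at most $\delta$. The *one-sided risk* of $\widehat\mu$ at $r$ is

$$\sup\ \max\big(\mathbb P\{\widehat\mu-\mu\ge r\upsilon^{1/p}\},\ \mathbb P\{\widehat\mu-\mu\le-r\upsilon^{1/p}\}\big).$$

An estimator is *symmetric* if it is deterministic and permutation-invariant. It is *monotone* if it is non-decreasing in each observation. Finally, put

$$B_n(a)=\mathbb P\{\mathrm{Bin}(n,a)\le2k\}=\mathbb P\{\mathrm{Beta}(2k+1,m)\ge a\},\tag{2}$$

and let $a_\delta$ solve $B_n(a_\delta)=\delta$. We write $\mathrm{kl}$ for the relative entropy between Bernoulli laws.

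## 3. Robust M-estimator for Finite Variance

**Trimmed Catoni's Estimator:** Given a continuous, odd, non-decreasing $\psi\not\equiv0$, let $\widehat\mu$ be the largest root $\theta$ of

$$\sum_{i=k+1}^{n-k}\psi\big((\tilde X_{(i)}-\theta)/\upsilon^{1/p}\big)=0,\tag{3}$$

where $\tilde X_{(1)}\le\dots\le\tilde X_{(n)}$. This estimator is symmetric and monotone, and it can be computed by sorting and bisection.

For $\varepsilon=1$ we have $\rho(a)=\sqrt{a/(1-a)}$. Given a target radius $r$ and a parameter $\kappa>0$, we take $\alpha=r/(1+r^2)$ and

$$\psi(x)=\frac12\log\frac{\kappa+(1+\alpha x)^2}{\kappa+(1-\alpha x)^2}\quad\text{for }|\alpha x|\le1,\tag{4}$$

extended continuously by constants. For $\kappa=1$, formula (4) is the average of Catoni's two envelopes.

**Theorem 3.1.** *Let $\varepsilon=1$, $r>0$ and $a=r^2/(1+r^2)$.*

*(i) If*

$$a\le\frac{4k-2}{n+2k+1},\tag{5}$$

*then the estimator with $\kappa=1$ has one-sided risk at most $B_n(a)$.*

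*(ii) If $a\ge4k/(n+2k)$, then the estimator with $\kappa=(1-a)\frac{1+2\eta}{1-2\eta}$ has one-sided risk at most $e^{-nI}$, where*

$$I=\big(\tfrac12-\eta\big)\log(1+r^2)+\mathrm{kl}\big(\tfrac12+\eta\,\big\|\,\tfrac12\big)-2\eta\log2.\tag{6}$$

The values of $a$ between the two cases form an interval of length $O(1/n)$, which is covered by Theorem 4.2.

### 3.1. Minimax Lower Bound

The exponent (6) is optimal by Theorem 4.3. In case (i), much more is true.

**Corollary 3.2.** *Let $\varepsilon=1$ and $\delta<1/2$, and suppose that $a_{\delta/2}$ satisfies (5). Then the minimax radius over all estimators lies between*

$$\sqrt{\frac{a_{2\delta}}{1-a_{2\delta}}}\qquad\text{and}\qquad\sqrt{\frac{a_{\delta/2}}{1-a_{\delta/2}}}.$$

For symmetric estimators, fixed $\delta$ and fixed $\eta\in(0,1/2)\setminus\{1/4\}$, Corollary 4.4 gives the minimax radius to every order in $n^{-1/2}$. With $\Phi$ the standard normal distribution function, the expansion begins

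$$\sqrt{\frac{2\eta}{1-2\eta}}+\frac{\Phi^{-1}(1-\delta)}{2(1-2\eta)\sqrt n}+O(1/n).$$

### 3.2. Comparison with Bhatt et al. (2022)

Take $n=1000$, $\eta=0.05$, $\delta=0.01$ and $\upsilon=1$. After optimizing the free parameter, Theorem 3.1 of Bhatt et al. gives a radius of about $0.55$, and their Corollary 3.2 gives about $0.45$. The trimmed estimator achieves about $0.38$. By our Corollary 3.2, no estimator achieves less than about $0.37$.

## 4. Robust M-estimator for Infinite Variance

This section covers every $\varepsilon\in(0,1]$. Fix $r=\rho(a)$. Let $f>0$ be strictly convex, with its minimum at a point $y_0<r$. Define

$$\psi_f(x)=\frac12\log\frac{f(r+x)}{f(r-x)}\quad\text{for }|x|\le r-y_0,\tag{7}$$

extended continuously by constants. Let $\widehat\mu_f$ be the estimator (3) with $\psi=\psi_f$.

Put $s=r(1-a)/a$, and let $P_a$ be the law with mass $1-a$ at $r$ and mass $a$ at $-s$. By (1), it has mean $0$ and $p^{th}$ absolute moment $1$. Define

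$$z_a(y)=\frac{g(y)}{g(r)},\qquad g(y)=|y|^p+ps^\varepsilon y+\varepsilon s^p.\tag{8}$$

The function $z_a$ is strictly convex and non-negative, and it vanishes only at $-s$. Let $u^*(a)$ be the largest $u\in[0,1]$ such that

$$\big(1-u+uz_a(r+x)\big)\big(1-u+uz_a(r-x)\big)\ge1\quad\text{for all }x.\tag{9}$$

Lemma A.1 shows that $\varepsilon/2\le u^*(a)<1$, so the choice $u=\varepsilon/2$ is always available below.

**Theorem 4.1.** *Let $a\in(0,1)$ and $0<u\le u^*(a)$ satisfy*

$$(m+1)a+\frac1u\le\frac{2k(1-a)}{1-u}.\tag{10}$$

*Then $\widehat\mu_f$ with $f=1-u+uz_a$ has one-sided risk at most $B_n(a)$ at radius $\rho(a)$.*

*In particular, let $\delta\in(0,1)$, $0<\eta<1/2$ and*

$$n\ge\frac{22\log(2/\delta)}{\varepsilon^2\eta(1-2\eta)}.\tag{11}$$

*Then (10) holds with $a=a_{\delta/2}$ and $u=\varepsilon/2$, and with probability at least $1-\delta$,*

$$|\widehat\mu_f-\mu|<\upsilon^{1/(1+\varepsilon)}\rho(a_{\delta/2}).$$

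### 4.1. Choice of $f$ at Other Confidence Levels

Let $\mathcal F$ be the set of non-negative functions of the form $f(y)=1+\lambda_1y+\lambda_2(|y|^p-1)$. Put

$$w(f)=\min_yf(y),\qquad\gamma(f)=\min_x\sqrt{f(r+x)f(r-x)},$$

and define

$$I=\max_{f\in\mathcal F}J(f),\qquad J(f)=(1-2\eta)\log\gamma(f)+2\eta\log w(f),\tag{12}$$

with $J(f)=-\infty$ if $f$ has a zero. This is a concave program in two variables.

**Theorem 4.2.** *Let $0\le\eta<1/2$ and $r=\rho(a)$ with $a>2\eta$. Then $I>0$. For any maximizer $f$ in (12), the estimator $\widehat\mu_f$ is well defined and has one-sided risk at most $e^{-nI}$ at radius $r$.*

### 4.2. Corruption Tolerance

The choice $f(y)=(1+|y|^p)/2$ gives $I\ge(\frac12-\eta)\log(1+r^p)-\log2$. Theorem 4.2 therefore yields a finite radius for every $n$, every $\delta$ and every $\eta<1/2$. For fixed $\delta$ and $\eta>0$, this radius tends to $\rho(2\eta)$ as $n\to\infty$, and Theorem 4.3(i) shows that the limit is optimal for $\delta<1/2$.

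By comparison, the tolerance in Bhatt et al. (2022) is $36\%$ at $\varepsilon=1$, $26\%$ at $\varepsilon=0.5$ and $16\%$ at $\varepsilon=0.1$. Trimming is already known to reach tolerance $1/2$. What is added here is the optimality of the error throughout that range.

### 4.3. Minimax Lower Bound

**Theorem 4.3.** *Let $0\le\eta<1/2$ and $r=\rho(a)$.*

*(i) $\delta_n^*(r)\ge B_n(a)/2$.*

*(ii) Every symmetric estimator has one-sided risk at least $\mathbb P\{k\le\mathrm{Bin}(n,a)\le2k\}$. If it is also monotone, its one-sided risk is at least $B_n(a)$.*

*(iii) If $a>2\eta$ and $I\le L(1-2\eta)$, then $\delta_n^*(r)\ge c_Le^{-nI}/(1+nI)$, where $c_L>0$ depends only on $L$.*

**Corollary 4.4.** *(i) Under the assumptions of the first part of Theorem 4.1,*

$$\tfrac12B_n(a)\le\delta_n^*(\rho(a))\le2B_n(a),$$

*and the minimax one-sided risk over symmetric monotone estimators equals $B_n(a)$.*

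*(ii) Fix $\varepsilon$, $\delta\in(0,1)$ and a rational $\eta\in(0,1/2)\setminus\{1/4\}$. Let $n\to\infty$ with $\eta n$ an integer. The two-sided minimax radius over symmetric estimators is $\rho(a_\delta)+O(e^{-cn})$ for some $c>0$.*

The last result shows that the factor $1/(1+nI)$ in Theorem 4.3(iii) cannot be improved in general.

**Theorem 4.5.** *Fix $\varepsilon$, a rational $\eta\in(0,1/2)$, and $r=\rho(a)$ with $a>2\eta$. Put*

$$u_0=\frac{a-2\eta}{a(1-2\eta)}.$$

*As $n\to\infty$ with $\eta n$ an integer,*

$$\delta_n^*(r)\asymp\begin{cases}n^{-1/2}e^{-nI},&u_0\le u^*(a),\\ n^{-1}e^{-nI},&u_0>u^*(a).\end{cases}$$

*The estimator of Theorem 4.2 attains these orders. In the first case $I=\mathrm{kl}(2\eta\|a)$.*

Dividing (10) by $n$ and letting $n\to\infty$ gives $u_0\le u$. Thus Theorem 4.1 covers the whole first regime, apart from a boundary layer of width $O(1/n)$. For $\varepsilon=1$ we have $u^*=1/2$, and the transition occurs at $r=\sqrt2\,\rho(2\eta)$.

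## 5. Conclusion

When corruption is the main source of error, a binomial tail describes the minimax risk, and a trimmed Catoni-type estimator attains it. At higher confidence the exponent and the order of the prefactor change, and the same family of estimators attains both.

Three gaps remain. For unrestricted estimators, Corollary 4.4(i) leaves a factor of $4$ in the failure probability. Outside condition (10), our uniform bounds differ by a factor of order $1+nI$, since the constants in Theorem 4.5 depend on $\varepsilon$, $\eta$ and $r$. Corollary 4.4(ii) excludes $\eta=1/4$, where a single distribution is least favorable for both signs of the error.

## A. Proofs of Main Results

### A.1. Preliminaries

By scaling we take $\upsilon=1$. In the upper bounds we also take $\mu=0$, so the law $P$ of $X_1$ belongs to

$$\mathcal P_0=\{P:\ \mathbb EX=0,\ \mathbb E|X|^p\le1\}.$$

For $f$ as in (7), the function $\psi_f$ is bounded, continuous, odd and non-decreasing. It satisfies

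$$\gamma(f)\,e^{\psi_f(y-r)}\le f(y)\quad\text{for all }y.\tag{13}$$

For $|y-r|\le r-y_0$ this follows from the definition of $\gamma$. Beyond that interval the left side is constant, while $f$ increases as $y$ moves away.

Define

$$\mathrm{Err}(P)=\mathbb P\Big\{\sum_{i=2k+1}^n\psi_f(X_{(i)}-r)\ge0\Big\}.\tag{14}$$

If $\widehat\mu_f\ge r$, then the sum in (3) is non-negative at $\theta=r$. Since $\tilde X_{(i)}\le X_{(i+k)}$, it follows that $\mathbb P\{\widehat\mu_f\ge r\}\le\mathrm{Err}(P)$. Likewise $\mathbb P\{\widehat\mu_f\le-r\}\le\mathrm{Err}(P^-)$, where $P^-\in\mathcal P_0$ is the law of $-X$. The one-sided risk is therefore at most $\sup_{\mathcal P_0}\mathrm{Err}$.

For $P\in\mathcal P_0$ we have $\mathbb E_Pg\le1+\varepsilon s^p=\mathbb E_{P_a}g=(1-a)g(r)$. Hence

$$\mathbb E_Pz_a(X)\le1-a.\tag{15}$$

We also use $\sigma^2=nt(1-t)=2km/n$ and $\Lambda(A)=\log(te^A+1-t)-tA$. We have $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''(A)\ge t(1-t)e^{-A}$ for $A\ge0$. So $\Lambda$ is non-decreasing on $[0,\infty)$, and

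$$n\Lambda(A)\ge\tfrac12\sigma^2A^2e^{-A}.\tag{16}$$

**Lemma A.1.** *Inequality (9) holds for all $0\le u\le u^*(a)$, and $\varepsilon/2\le u^*(a)<1$.*

*Proof.* The logarithm of the product in (9) is concave in $u$ and vanishes at $u=0$. The admissible $u$ thus form a closed interval starting at $0$. Taking $x=r+s$ excludes $u=1$.

We claim that $gg''\ge\frac\varepsilon2(g')^2$ on $(-s,\infty)\setminus\{0\}$. On $(-s,0)$ the function $g''$ is non-decreasing and $g'\ge0$, so

$$\tfrac12g'(y)^2=\int_{-s}^yg'g''\le g(y)g''(y).$$

For $y>0$, put $\tau=s/y$. The claim becomes $2(1+p\tau^\varepsilon+\varepsilon\tau^p)\ge p(1+\tau^\varepsilon)^2$, that is,

$$1-\varepsilon+2\varepsilon\tau^{1+\varepsilon}\ge(1+\varepsilon)\tau^{2\varepsilon}.$$

This is the weighted AM–GM inequality.

Let $u=\varepsilon/2$ and $q=1/(1-u)\in(1,2]$. By the claim and the continuity of $g'$, the function $z_a^{1/q}$ is convex on $[-s,\infty)$. Its tangent at $r$ has a slope $\alpha>0$ and is non-positive on $(-\infty,-s]$. Hence $z_a(r+x)\ge(1+\alpha x)_+^q$ for all $x$. It remains to check that

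$$\big(1-u+u(1+y)^q\big)\big(1-u+u(1-y)_+^q\big)\ge1\quad\text{for }y\ge0.$$

For $y\le1$, use $(1+y)^q+(1-y)^q\ge2+q(q-1)y^2$ and $(1-y^2)^q\ge1-qy^2$. The product is then at least $1+uqy^2\{(1-u)(q-1)-u\}=1$. For $y\ge1$ the product is increasing. $\square$

### A.2. Proof of Theorem 4.1

Throughout, $E_0,E_1,\dots,E',E''$ are independent standard exponential variables. We use the following result, which is also stated as Theorem 2.1 in Ming et al. (2026).

**Theorem (Vlassis and Thomas, 2026).** *For $x\in[0,\infty)^n$ let $K_n(x)=\mathbb P\{\sum_{i=1}^n(x_i-1)E_i\le E_0\}$. If $W_1,\dots,W_n$ are independent and non-negative with $\mathbb EW_i\le1$, then $\mathbb P\{K_n(W)\le\beta\}\le\beta$ for all $\beta\in[0,1]$.*

**Lemma A.2.** *Let $V=\sum_id_iE_i$ be a finite sum with real coefficients, at least three of them non-zero. Let $\phi$ be its density, and $\phi_d$ the density of $V+dE'$. These densities are continuously differentiable and log-concave, and*

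$$\phi=\phi_d+d\,\phi_d'.\tag{17}$$

*Every mode of $\phi$ is at most $\sum_id_i-\min_id_i$.*

*Proof.* Smoothness and (17) follow by Fourier inversion, since the characteristic function of $V$ decays at least cubically. Convolution preserves log-concavity.

For bounded $h$ we have $\mathbb E[E_ih(V)]=\mathbb Eh(V+d_iE')$. This gives

$$x\phi(x)=\sum_id_i\phi_{d_i}(x).$$

Differentiating and using (17) gives $\phi+x\phi'=\sum_i(\phi-\phi_{d_i})$.

Let $x$ be a mode, and put $\theta_i=1-\phi_{d_i}(x)/\phi(x)$. These numbers are non-negative, because $\phi_{d_i}$ is an average of translates of $\phi$. They sum to one, because $\phi'(x)=0$. Finally, $x=\sum_id_i-\sum_i\theta_id_i$. $\square$

**Lemma A.3 (Trimmed products).** *Let $Z_1,\dots,Z_n$ be independent and non-negative with $\mathbb EZ_i\le1-a$. Let $a,u\in(0,1)$ satisfy (10). Then*

$$\mathbb P\Big\{\max_{|S|=m}\ \prod_{i\in S}(1-u+uZ_i)\ge1\Big\}\le B_n(a).$$

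Equality holds for Bernoulli variables with mean $1-a$.

*Proof.* Condition (10) forces $k\ge1$. For $z\in[0,\infty)^m$, put $z_0=z_{m+1}=\dots=z_n=0$ and $c_i=z_i-(1-a)$. Define

$$\Sigma=\sum_{i=0}^nc_iE_i,\qquad K(z)=\mathbb P\{\Sigma\le0\}=K_n\Big(\frac{z_1}{1-a},\dots,\frac{z_n}{1-a}\Big).$$

By (2), $K(1,\dots,1)=B_n(a)$. We show that $(1,\dots,1)$ maximizes the continuous function $K$ on the compact set

$$\mathcal Z=\Big\{z\in[0,\infty)^m:\ \prod_{i=1}^m(1-u+uz_i)=1\Big\}.$$

This suffices. The function $K_n$ is symmetric and non-increasing in each coordinate. On the event in the lemma, we may lower the coordinates in $S$ until their product is one, and lower the others to zero. So $K_n(Z/(1-a))\le B_n(a)$ on that event, and the theorem of Vlassis and Thomas applies.

Let $z\in\mathcal Z$ differ from $(1,\dots,1)$. After relabeling, $z_1>1>z_2$. Put $\lambda=u/(1-ua)$, so that

$$1+\lambda c_i=\frac{1-u+uz_i}{1-ua}>0.$$

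The flow $\dot c_1=-(1+\lambda c_1)$, $\dot c_2=1+\lambda c_2$ stays in $\mathcal Z$ for a short time. Let $\phi$ be the density of $V=\Sigma+c_1E'+c_2E''$.

Differentiating under the expectation shows that $-\partial K/\partial c_1$ is the density of $\Sigma+c_1E'$ at zero. By (17), this equals $\phi(0)+c_2\phi'(0)$. The same holds with the indices exchanged. Therefore

$$\dot K=(c_1-c_2)\big(\lambda\phi(0)-\phi'(0)\big).\tag{18}$$

Tilt the law of $V$ by $e^{-\lambda V}$. Under the tilted law, $\lambda V$ is again a weighted sum of standard exponentials. Its coefficients are

$$d_i=\frac{\lambda c_i}{1+\lambda c_i}=1-\frac{1-ua}{1-u+uz_i},\qquad i=0,\dots,n,$$

with $d_1$ and $d_2$ each appearing twice. Write $b=u(1-a)/(1-u)$. The coefficients satisfy the following bounds:

- All of them are at least $-b$, and the $2k+1$ added zeros have coefficient $-b$.
- The AM–GM inequality and $z\in\mathcal Z$ give $\sum_{i=1}^md_i\le mua$.
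- We have $d_1<1$ and $d_2<ua$.

By Lemma A.2 and (10), every mode of $\lambda V$ under the tilted law is strictly less than

$$mua+1+ua-(2k+1)b+b=(m+1)ua+1-2kb\le0.$$

The function $e^{-\lambda x}\phi(x)$ is log-concave. It is positive everywhere, since $V$ has coefficients of both signs. All its modes are negative, so its derivative at zero is strictly negative. By (18), $\dot K>0$, and $z$ is not a maximizer. $\square$

We now prove the theorem. For $f=1-u+uz_a$, inequality (9) gives $\gamma(f)=1$. By (13), the event in (14) implies $\prod_{i>2k}f(X_{(i)})\ge1$. Apply Lemma A.3 to $Z_i=z_a(X_i)$, using (15). This gives $\mathrm{Err}(P)\le B_n(a)$.

For the second part, take $u=\varepsilon/2$. Condition (11) says that $u^2\sigma^2\ge11\log(2/\delta)$, which exceeds $7$. Condition (10) is equivalent to

$$\frac a{1-a}\le\frac t{1-t}\cdot\frac1{1-u}\cdot\frac{1-(1-u)/(2ku)}{1+(1+u)/(mu)}.$$

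Since $1/(2k)+1/m=1/\sigma^2$, the last fraction is at least $1-(1+u)/(u\sigma^2)\ge1-u/2$. Also $(1-u/2)/(1-u)\ge e^{u/2}$. Hence (10) holds for all $a\le\bar a$, where $\bar a/(1-\bar a)=e^{u/2}t/(1-t)$.

We have $\mathrm{kl}(t\|\bar a)=\Lambda(u/2)$. Chernoff's bound and (16) give

$$B_n(\bar a)\le e^{-n\Lambda(u/2)}\le e^{-u^2\sigma^2/11}\le\delta/2.$$

Thus $a_{\delta/2}\le\bar a$, and a union bound over the two sides completes the proof. $\square$

### A.3. Proof of Theorem 4.2

The parameter set of $\mathcal F$ is closed. It is bounded, because non-negativity at infinity, at $0$ and at $\pm1$ gives $0\le\lambda_2\le1$ and $|\lambda_1|\le1$. Since $J$ is upper semicontinuous, a maximizer exists.

For $u\le u^*(a)$, the function $f_u=(1-u+uz_a)/(1-ua)$ has $P_a$-expectation one. It therefore belongs to $\mathcal F$, and

$$J(f_u)=t\log(1-u)-\log(1-ua).\tag{19}$$

This is positive for small $u>0$ because $a>t$. Hence $I>0$.

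Let $f$ be a maximizer, and write $w=w(f)$ and $\gamma=\gamma(f)$. Then $f$ is positive and non-constant, so $\lambda_2>0$ and $w\le f(0)<1$. Since $I>0$, we get $f(r)\ge\gamma>1>f(0)$. By convexity $y_0<r$, so $\psi_f$ is well defined.

On the event in (14), inequality (13) gives $\prod_{i=1}^nf(X_i)\ge\gamma^mw^{2k}=e^{nI}$. Since $\mathbb Ef(X_1)\le1$, Markov's inequality gives $\mathrm{Err}(P)\le e^{-nI}$. $\square$

### A.4. Proof of Theorem 4.3

Write $[y]$ for the point mass at $y$, and use a check to denote reflection about $r$. Consider a finitely supported law $P=(1-a_*)R+a_*[y_0]$ in $\mathcal P_0$. Its reflection $\check P$ is admissible and has mean $2r$. Let $\omega_N=1-\mathrm{TV}(R^{\otimes N},\check R^{\otimes N})$.

Couple samples from $P$ and $\check P$ by using the same mixture labels, and by coupling the coordinates drawn from $R$ and $\check R$ maximally. If the two samples differ in at most $2k$ positions, some third sample is within $k$ replacements of both. Each adversary can simulate the coupling from its own sample and output this third sample. Any estimate is at distance at least $r$ from $0$ or from $2r$. Therefore

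$$2\delta_n^*(r)\ge\sum_{j=0}^{2k}\binom nja_*^j(1-a_*)^{n-j}\omega_{n-j}.\tag{20}$$

**Part (i).** Take $P=P_a$ and $R=[r]$, so that $\omega_N=1$.

**Part (ii).** Let $x^\circ$ consist of $k$ copies of $-s$, $m$ copies of $r$ and $k$ copies of $2r+s$. Suppose that $\widehat\mu(x^\circ)\ge r$. The opposite case follows by the reflected argument with $\check P_a$.

Sample from $P_a$, and let $N\sim\mathrm{Bin}(n,a)$ count the copies of $-s$. If $k\le N\le2k$, the adversary replaces $N-k$ copies of $-s$ and $2k-N$ copies of $r$ by $2r+s$. This produces $x^\circ$ up to order, so $\widehat\mu\ge r$.

If $N<k$, the adversary replaces $k$ copies of $r$ by $2r+s$. The sorted result dominates the sorted $x^\circ$ coordinatewise, so a monotone estimator again has $\widehat\mu\ge r$.

**Part (iii).** We first construct a least favorable law. The maximizer $f$ is interior to $\mathcal F$, since $\lambda_2>0$ and $w>0$. Near it, $J$ is the minimum of the smooth concave functions

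$$(\lambda_1,\lambda_2)\mapsto\tfrac{1-t}2\log\big(f(r+x)f(r-x)\big)+t\log f(y)$$

over $(x,y)$ in a fixed compact set. By Danskin's theorem, zero is a convex combination of the gradients at minimizing pairs.

Hence there is a finitely supported law $T=\check T$, with $f(y)f(2r-y)=\gamma^2$ on its support, such that the measure

$$P=\frac{(1-t)T+t[y_0]}{f}$$

integrates both $y$ and $|y|^p-1$ to zero. Its total mass is then $\int f\,dP=1$. So $P\in\mathcal P_0$, with $p^{th}$ moment exactly one.

Write $P=(1-a_*)R+a_*[y_0]$, where $R$ is proportional to $T/f$, and put

$$a_*=\frac tw,\qquad H=\frac{1-t}{(1-a_*)\gamma}.\tag{21}$$

Then $\sqrt{R\check R}=HT$, so $H\le1$ by the Cauchy–Schwarz inequality. With $h=\log(1/H)$, substitution gives

$$I=\mathrm{kl}(t\|a_*)+(1-t)h.$$

In particular, $h\le L$ and $mh\le nI$.

Next we bound the overlap $\omega_N$. Under $T$, the variable $\xi=\frac12\log(R/\check R)$ is symmetric and $\mathbb E\cosh\xi=1/H$. Thus $\mathbb E\xi^2\le2he^L$. Let $\chi$ be its characteristic function, which is real. For independent copies $\xi_i$,

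$$\omega_N=H^N\,\mathbb Ee^{-|\xi_1+\dots+\xi_N|}=H^N\int\frac{\chi(y)^N}{\pi(1+y^2)}\,dy.$$

For even $N$ the integrand is non-negative, and $\chi(y)^N\ge1/2$ when $y^2\le1/(1+N\mathbb E\xi^2)$. For odd $N$ we use $\omega_N\ge\omega_{N+1}$. Allowing $c_L$ to change from line to line, we obtain

$$\omega_N\ge\frac{c_LH^N}{\sqrt{1+nI}}\qquad\text{for }N\le2m.\tag{22}$$

It remains to sum over $j$. Put $A=\log(\gamma/w)>0$ and $A_1=\min(A,1)$. For $j=2k-d$, (21) gives

$$\binom nja_*^j\big((1-a_*)H\big)^{n-j}=e^{-nI}e^{-Ad}\,\mathbb P\{\mathrm{Bin}(n,t)=j\}.$$

Keep only the integers $0\le d\le\min(\sigma,1/A)$. They satisfy $d\le\min(2k,m)$, because $\sigma^2\le\min(2k,m)$. By Stirling's bounds, each of these binomial probabilities is at least $c/(1+\sigma)$ for an absolute $c>0$. So (20) and (22) yield

$$\delta_n^*(r)\ge\frac{c_Le^{-nI}}{(1+A_1\sigma)\sqrt{1+nI}}.$$

Finally, $t/w+(1-t)/\gamma=a_*+(1-a_*)H\le1$. Multiplying by $e^I=\gamma^{1-t}w^t$ gives $I\ge\Lambda(A)\ge\Lambda(A_1)$. By (16), $A_1^2\sigma^2\le2e\,nI$, which proves (iii). $\square$

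### A.5. Proof of Corollary 4.4

Part (i) combines Theorems 4.1 and 4.3.

For part (ii), take $u=\varepsilon/2$, and let $\psi_a$ be the influence function in Theorem 4.1. Condition (10) holds for $a$ near $t$ and large $n$. We show that, for each law, one of the two error probabilities is exponentially small.

For a law $P$ with distribution function $F$, put

$$M(P,a)=\int_t^1\psi_a\big(F^{-1}(x)-\rho(a)\big)\,dx.$$

The set $\mathcal P_0$ is weakly compact, and $M$ is jointly continuous by bounded convergence. At $a=t$, (13) gives

$$\psi_t(y-\rho(t))\le\log\big(1-u+uz_t(y)\big)\le u\big(z_t(y)-1\big).$$

With (15), this yields $M(P,t)\le0$. Equality requires $z_t\circ F^{-1}$ to equal $0$ almost everywhere on $(0,t)$ and $1$ almost everywhere on $(t,1)$. This forces $P=P_t$.

Since $t\ne1/2$, we have $P_t^-\ne P_t$. By compactness, $\min\{M(P,a),M(P^-,a)\}$ is bounded above by a negative constant, uniformly over $P\in\mathcal P_0$ and $a$ near $t$.

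The sum in (14), divided by $n$, is $M$ evaluated at the empirical law. If $F_n$ is the empirical distribution function, this differs from $M(P,a)$ by at most $2\|\psi_a\|_\infty\|F_n-F\|_\infty$. The Dvoretzky–Kiefer–Wolfowitz inequality therefore gives

$$\min\{\mathrm{Err}(P),\mathrm{Err}(P^-)\}\le2e^{-cn}.$$

So the two-sided failure probability of our estimator is at most $B_n(a)+2e^{-cn}$ for $a$ near $t$. By Theorem 4.3(ii) and Chernoff's bound, that of any symmetric estimator is at least $B_n(a)-2e^{-cn}$, after decreasing $c$.

The minimax radius thus lies between $\rho(a_{\delta+2e^{-cn}})$ and $\rho(a_{\delta-2e^{-cn}})$. Both quantiles are $t+O(n^{-1/2})$, where the Beta density $-B_n'$ has order $\sqrt n$. The claim follows. $\square$

### A.6. Proof of Theorem 4.5

**The two regimes.** Suppose that $u_0\le u^*(a)$. Then (19) gives $J(f_{u_0})=\mathrm{kl}(t\|a)$. For any $f\in\mathcal F$, Jensen's inequality gives

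$$J(f)\le(1-t)\log f(r)+t\log f(-s)\le\mathrm{kl}(t\|a)+\log\mathbb E_{P_a}f=\mathrm{kl}(t\|a).$$

Hence $I=\mathrm{kl}(t\|a)$.

Now suppose that $u_0>u^*(a)$. We claim that $H<1$ in (21). If $H=1$, then $R=\check R$. On the support of $T$ this gives $f(y)=f(2r-y)=\gamma\le f(r)$, and strict convexity forces $T=[r]$.

Then $P$ is a two-point law with an atom at $r$, mean zero and unit $p^{th}$ moment. So $P=P_a$, $a_*=a$ and $y_0=-s$. The function $f-w$ and its derivative vanish at $-s$, so $f=\gamma(1-u+uz_a)$ with $1-u=w/\gamma$. By (21), $w/\gamma=t(1-a)/(a(1-t))=1-u_0$. Thus $u_0$ satisfies (9), a contradiction.

**Lower bounds.** In the first regime, use Theorem 4.3(i) and Stirling's formula for $\mathbb P\{\mathrm{Bin}(n,a)=2k\}$. In the second, use Theorem 4.3(iii).

**A first factor $n^{-1/2}$.** Let $f$ be a maximizer and $\psi=\psi_f$. The constants below do not depend on $n$ or on $P\in\mathcal P_0$. Put

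$$\ell_1(y)=f(y)-w,\qquad\ell_2(y)=f(y)-\gamma e^{\psi(y-r)}.$$

Both functions are continuous and non-negative. The first tends to infinity with $|y|$ and vanishes only at $y_0$.

The product $f(r+x)f(r-x)$ has a positive derivative at $x=r-y_0$, so it exceeds its minimum $\gamma^2$ there. This means that $\ell_2(y_0)>0$. Consequently $\kappa_0=\inf(\ell_1+\ell_2)>0$.

Write $X_i=F^{-1}(U_i)$ with $U_i$ independent and uniform on $(0,1)$, and set

$$\Delta(x)=\int_0^x\ell_1\circ F^{-1}+\int_x^1\ell_2\circ F^{-1}.$$

Then $\Delta(x)+\Delta(x')\ge\kappa_0|x-x'|$. Taking $x'$ to be a minimizer of $\Delta$ gives $\Delta(x)\ge\kappa_0|x-x'|/2$, and so

$$\int_0^1e^{-m\Delta(x)}dx\le\frac4{\kappa_0m}.\tag{23}$$

The order statistic $U_{(2k)}$ has density $\beta(x)\propto x^{2k-1}(1-x)^m$. Given $U_{(2k)}=x$, the sum in (14) is distributed as a sum $S$ of $m$ independent copies of $\zeta=\psi(F^{-1}(U)-r)$, with $U$ uniform on $(x,1)$. Let $G(x)=\mathbb Ee^\zeta$. Since $\mathbb E_Pf\le1$,

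$$\gamma(1-x)G(x)\le1-wx-\Delta(x)\le(1-wx)e^{-\Delta(x)}.\tag{24}$$

Using $w\le1$ and $e^{nI}=\gamma^mw^{2k}$, we get

$$\beta(x)G(x)^m\le e^{-nI}\beta(wx)e^{-m\Delta(x)}.\tag{25}$$

Now $\mathbb P\{S\ge0\}\le G(x)^m$ and $\sup\beta=O(\sqrt n)$. Integrating (25) with (23) gives $\mathrm{Err}(P)=O(n^{-1/2}e^{-nI})$. This settles the first regime.

**A second factor $n^{-1/2}$ when $H<1$.** By (24), $G(x)\le(1-wx)/(\gamma(1-x))$. The right side equals $H$ at $x=a_*$. So $G\le H'<1$ on a fixed neighborhood of $a_*$. Outside that neighborhood, $wx$ is bounded away from $t$, and $\beta(wx)=O(1)$.

Inside the neighborhood, tilt the law of $\zeta$ by $e^\zeta$, and mark the tilted law with a tilde. Then

$$\mathbb P\{S\ge0\}=G(x)^m\,\tilde{\mathbb E}[e^{-S};S\ge0],\qquad\tilde{\mathbb E}e^{-\zeta}\ge1/H'.$$

If $\tilde{\mathbb E}\zeta\le\frac12\log H'$, then Chebyshev's inequality bounds $\tilde{\mathbb E}[e^{-S};S\ge0]$ by $O(1/n)$.

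Otherwise $\tilde{\mathbb E}e^{-(\zeta-\tilde{\mathbb E}\zeta)}\ge(H')^{-1/2}>1$. Since $|\zeta|\le\|\psi\|_\infty$, the tilted variance is then bounded away from zero. By the Berry–Esseen theorem, $S$ falls in any unit interval with tilted probability $O(n^{-1/2})$. Summing over unit intervals against $e^{-S}$ gives the same bound for the expectation.

In both cases $\mathbb P\{S\ge0\}=O(n^{-1/2}G(x)^m)$. Integrating (25) over the neighborhood and its complement, and using (23), gives $\mathrm{Err}(P)=O(n^{-1}e^{-nI})$. $\square$

### A.7. Proofs of Theorem 3.1 and Corollary 3.2

For $\varepsilon=1$ we have $s=1/r$ and $z_a(r+x)=(1+\alpha x)^2$ with $\alpha=r/(1+r^2)$. The identity

$$\big(\kappa+(1+y)^2\big)\big(\kappa+(1-y)^2\big)=(y^2+\kappa-1)^2+4\kappa\tag{26}$$

shows that $u^*=1/2$. With $u=1/2$, (7) becomes (4) with $\kappa=1$, and (10) becomes (5). Theorem 4.1 now gives Theorem 3.1(i). Together with Theorem 4.3(i), it also gives Corollary 3.2.

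For Theorem 3.1(ii), we solve (12). By Section A.3, a maximizer has the form

$$f(r+x)=C\{\kappa+(1+\alpha'x)^2\},\qquad C^{-1}=\kappa+(1-\alpha'r)^2+\alpha'^2,$$

with $\kappa,\alpha'>0$. Here $w=C\kappa$. By (26), $\gamma=2C\sqrt\kappa$ for $\kappa\le1$ and $\gamma=C(1+\kappa)$ for $\kappa\ge1$. The best $\alpha'$ therefore maximizes $C$, which gives $\alpha'=\alpha$ and $C^{-1}=\kappa+1-a$.

For $\kappa\ge1$, the derivative of $J$ in $\kappa$ has the sign of $t(1-a)-\kappa(a-t)$. This is non-positive, because $a\ge2t/(1+t)$. For $\kappa\le1$,

$$J=(1-t)\log2+\tfrac{1+t}2\log\kappa-\log(\kappa+1-a).$$

This is maximized at $\kappa=(1-a)(1+t)/(1-t)\le1$, where its value is (6). Theorem 4.2 completes the proof. $\square$
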